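# The Price of Sparse Messages in MAP Inference of Large Output Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Active-set methods for the LP relaxation of MAP inference rest on the hope that few labels need a nonzero message. Suppose that some optimal messages are indeed supported on $s$ unknown labels. How many labels must be activated to find $\epsilon$-optimal messages? We answer this question for every pairwise graph, with bounds independent of the domain size. The answer is $\Theta(s)$ on trees and cycles, and $\Theta(s\min\{s,1/\epsilon\})$ on the other graphs with one cycle. On all remaining graphs it is $\Theta(s/\epsilon)$ until $\epsilon$ is exponentially small in $s$, and $2^{\Theta(s)}$ afterwards. Exact solution on a $\Delta$-regular graph, $\Delta\ge3$, takes $\Theta((\Delta-1)^s)$ labels. One active-set scheme, with two update rules, attains all these bounds. The lower bounds also apply to the number of bits read from arbitrary data structures pre-built over the local factors. The exact bounds come from a correspondence between restricted relaxations and subtrees of the universal cover of the graph.

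## 1 Introduction

When every variable of a graphical model has thousands of labels, even one pass over the pairwise tables is expensive. The Greedy Direction Method of Multiplier (GDMM) of Huang et al. [1] avoids such passes. It sorts the tables in advance, introduces labels on demand, and keeps its messages sparse. Its active sets are very small in experiments: the reported average is fewer than two states per factor on a problem with up to a million states per factor. The analysis in [1] bounds the cost of an iteration by the size of these sets, but does not bound that size.

Some assumption is needed for such a bound, and the most direct one is that sparse optimal messages exist. This leads to the question studied here: *if optimal messages need only $s$ labels, how many labels does it take to find them?*

We make two contributions. First, we give an active-set algorithm that, after activating $t$ labels, is within $O(s/t)$ of the best messages on any $s$ labels. With a second update rule it matches the best messages on any set $S$ exactly. When all degrees are at least three, this takes

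$$O\Big(\prod_{a\in S}(d(a)-1)\Big)$$

activations, where $d(a)$ is the degree of the variable that owns the label $a$.

Second, we prove matching lower bounds and obtain the classification in Table 1. In particular, take any graph with two independent cycles and $k$ labels per variable. No algorithm reaches accuracy $\epsilon$ by reading $o(k)\cdot 2^{o(s)}$ bits for all $s$ and $\epsilon$ with a polynomial saving in $k$: precisely, a cost of $k^{1-\delta}\,\mathrm{poly}(s,\log(1/\epsilon))$ is impossible for every $\delta>0$, however the individual tables are preprocessed.

| Graph | Accuracy $\epsilon$ | Exact |
|---|---|---|
| Tree or cycle | $\Theta(s)$ | $\Theta(s)$ |
| One cycle, with trees attached | $\Theta(s\min\{s,1/\epsilon\})$ | $\Theta(s^2)$ |
| Two or more independent cycles | $\Theta(s/\epsilon)$ | $2^{\Theta(s)}$ |
| $\Delta$-regular, $\Delta\ge3$ | $\Theta(s/\epsilon)$ | $\Theta((\Delta-1)^s)$ |

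Table 1: Number of labels that must be activated. Constants depend only on the graph. The entries $\Theta(s/\epsilon)$ hold down to an accuracy exponentially small in $s$ (Theorem 3).

## 2 Related Work

Gidel et al. [2] identified a gap in the convergence proof of GDMM and proved a linear rate for a related method. The constants in [1, 2] depend on the geometry of the full problem. For certain smooth problems, the dimension in a linear rate can be replaced by the sparsity of the optimum [3, 4]. Our lower bounds exclude the analogous statement for sparse messages.

A bound independent of the domain size does follow from subgradient dual decomposition [5]. On a fixed graph it takes $O(\|\mu^*\|_2^2/\epsilon^2)$ steps, each touching $O(1)$ labels. This gives $O(s/\epsilon^2)$ labels for bounded messages. Greedy sparse approximation of nonsmooth losses has the same dependence on $\epsilon$ [6]. Theorem 1 improves it to the optimal $1/\epsilon$.

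Merging inactive labels into one optimistic label is a coarse-to-fine idea [7]. Related methods include column generation on chains [8] and label refinement for the LP relaxation [9]. We know of no bound for these methods in terms of the sparsest optimal messages. Průša and Werner [10] show that the relaxation is as hard as general linear programming, a statement about running time on graphs of growing size.

Several ingredients are borrowed. Clarkson [11] used the fact that the violated constraints must meet an optimal basis. Raising charges until a threshold is reached is the scheme of Bar-Yehuda and Even [12]. The connection between the relaxation and graph covers is well known [13], and the completion of a tree to a finite cover is a standard construction [14]. The pruned lists of Section 3.3 follow the vertex cover kernel of Buss [15]. The data structure bound uses the communication complexity of the Tribes function [16, 17].

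## 3 Algorithm

We first describe the relaxation restricted to a set of labels (Sec. 3.1), then the algorithm (Sec. 3.2), and then its implementation (Sec. 3.3).

### 3.1 Sparse Messages for MAP Inference

Let $G=(\mathcal V,\mathcal F)$ be a connected simple graph with at least one edge, and put $n=|\mathcal V|+|\mathcal F|$. Its vertices are the variables and its edges are the factors. The label sets $\mathcal X_i$ are finite and disjoint, with union $\mathcal X$. Scores are scaled so that any two entries of the same table $\theta_i$ or $\theta_f$ differ by at most 1.

Let $\mathcal M$ be the set of $z=(x,y)$ in which each $x_i$ is a distribution on $\mathcal X_i$ and each $y_f$, for $f=ij$, is a distribution on $\mathcal X_i\times\mathcal X_j$. Write $M_{if}y_f$ for the marginal of $y_f$ on $\mathcal X_i$. The *residual* of a label $a\in\mathcal X_i$ is

$$r_z(a)=\sum_{f\ni i}\big|(M_{if}y_f)(a)-x_i(a)\big|,\qquad\text{so that}\quad \sum_{a\in\mathcal X} r_z(a)\le4|\mathcal F|. \tag{1}$$

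For $A\subseteq\mathcal X$ define

$$P(A)=\{z\in\mathcal M: r_z(a)=0\ \ \forall a\in A\},\qquad v(A)=\max_{z\in P(A)}\langle\theta,z\rangle .$$

The function $v$ is nonincreasing, and $v^*=v(\mathcal X)$ is the value of the standard LP relaxation. The dual objective of messages $\mu$ is

$$D(\mu)=\sum_i\max_a\Big[\theta_i(a)+\sum_{f\ni i}\mu_{if}(a)\Big]+\sum_{f=ij}\max_{a,b}\big[\theta_f(a,b)-\mu_{if}(a)-\mu_{jf}(b)\big]. \tag{2}$$

We say that $\mu$ is *supported on $A$* if $\mu_{if}(a)=0$ for all $a\notin A$. By LP duality,

$$v(A)=\min\{D(\mu):\mu\text{ is supported on }A\}. \tag{3}$$

Messages are *$\epsilon$-optimal* if $D(\mu)\le v^*+\epsilon$. An instance is *$s$-sparse* if $v(S)=v^*$ for some $S$ with $|S|\le s$.

**What an active-set method sees.** Given a set $A$ of active labels, group the entries of each table into classes by replacing every inactive label with the symbol $*$. The *summary* of $A$ lists the best entry of each class and its score, with ties broken lexicographically. These classes refine the four divisions searched in [1, Sec. 3.2]. The summary answers every greedy selection step whose messages and excluded states involve only labels of $A$.

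Entries in one class have identical columns in the constraints of $P(A)$. Keeping only the best entry of each class therefore gives a face of $P(A)$ with the same optimal value. So the summary suffices to compute an optimal vertex of $P(A)$, and also a minimizer in (3).

### 3.2 Charged Active Sets

GDMM itself can miss a sparse solution. Take one edge, with one label at variable 1 and $k$ labels at variable 2. Let $\theta_1=0$, $\theta_2=e_1$ and $\theta_f=-e_1$. Then $D(\mu)$ is the difference between the largest and smallest entries of $e_1+\mu_{2f}$, so the instance is 1-sparse. Every GDMM update adds to $\mu_{2f}$ a multiple of a difference of two distributions. Hence $e_1+\mu_{2f}$ always sums to 1, and with $t\le k-2$ nonzero messages the error is at least $1/(t+1)$.

Algorithm 1 instead solves the restricted problem exactly. Violated labels accumulate charge over the iterations, and a label is activated when its charge reaches a threshold.

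> **Algorithm 1** Charged Active Sets
>
> **Input:** thresholds $\tau(a)>0$ and a rule, *weighted* or *uniform*.
>
> **Initialization:** $A\leftarrow\emptyset$, and $q(a)\leftarrow0$ for all $a$.
>
> **repeat**
> 1. Compute an optimal vertex $z$ of $P(A)$, and $\mu$ supported on $A$ with $D(\mu)=v(A)$.
> 2. Let $U=\{a:r_z(a)>0\}$. If $U=\emptyset$ or the label budget is spent, return $\mu$.
> 3. Raise the charges $q(a)$, $a\in U$, simultaneously, at speed $r_z(a)$ (weighted) or speed 1 (uniform). Stop as soon as $q(a)=\tau(a)$ for some $a\in U$.
> 4. Add one such label to $A$.

Step 3 may take zero time. Throughout, $U\cap A=\emptyset$, $q\le\tau$, and $q=\tau$ on $A$. If $U=\emptyset$, then $z\in P(\mathcal X)$ and $\mu$ is optimal.

### 3.3 Cost of an Iteration

Sort each unary table, and each row and column of each pairwise table. The best inactive label in any of these lists is found in at most $|A|+1$ steps.

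The class $(*,*)$ needs one more list for each power of two $p$, up to the first that is at least $|\mathcal X_i|+|\mathcal X_j|$. Scan $\theta_f$ in decreasing order. Keep an entry if its row and its column each contain at most $p$ entries kept so far.

Suppose that $i$ and $j$ have at most $p$ active labels in total. Then the best entry of $(*,*)$ is kept. Otherwise its row or column would contain $p+1$ earlier entries, one of which would also lie in $(*,*)$. Moreover, at most $p(p+1)$ kept entries precede it, since each of them lies in an active row or column.

After this near-linear preprocessing, an iteration needs $\mathrm{poly}(n,|A|)$ table accesses and one LP of that size. Neither depends on the domain size.

## 4 Convergence Analysis

The two theorems below make no sparsity assumption. They compare the algorithm with the best messages on an arbitrary set $S$.

**Theorem 1** (Weighted rule). *Let $\tau\equiv1$. After $t\ge1$ activations, for every $S\subseteq\mathcal X$,*

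$$v(A)\le v(S)+\frac{4|\mathcal F|\,|S|}{t}.$$

For the exact bounds, put $\Pi(S)=\prod_{a\in S}\max\{d(a)-1,1\}$.

**Theorem 2** (Uniform rule). *Let $s\ge1$ and $|S|\le s$. The number of activations until $v(A)\le v(S)$ is at most:*

*(a) $2n\,\Pi(S)$, if all degrees are at least 3 and $\tau(a)=\ln(d(a)-1)$;*

*(b) $2e\,ns\,\Pi(S)$ on every graph, if $\tau(a)=\ln\max\{d(a)-1,\,1+1/s\}$;*

*(c) $n^2s$ on a tree, $2ns$ on a cycle, and $5n^2s^2$ on any graph with exactly one cycle, if $\tau\equiv1$.*

Theorem 2 rests on a structural fact: the support of a vertex of $P(A)$ is spanned by at most $n$ subtrees of the universal cover of $G$ (Lemma 2). Section 7 derives all theorems from five lemmas, which are proved in Section 8.

## 5 Worst-Case Evaluation

This section compares Algorithm 1 with all possible algorithms. The evaluation is theoretical, and no experiments are reported.

### 5.1 Setup

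Algorithms may be randomized and may use unlimited computation. They must output $\epsilon$-optimal messages with probability at least $2/3$. We use two measures of worst-case cost.

- **Activations.** The algorithm activates labels of its choice one at a time, and sees the summary of the current active set. Its output must be supported on the activated labels. Let $L_G(s,\epsilon)$ be the least budget that suffices for all $s$-sparse instances on $G$.
- **Bits read.** Each table is converted, separately from the others, into an arbitrary bit string. The algorithm is a randomized decision tree over these bits, and it may output dense messages.

### 5.2 Matching Lower Bounds

**Theorem 3** (Classification). *Fix $G$. Let $s$ be sufficiently large and $\epsilon\ge0$ sufficiently small, both in terms of $G$ alone, and read $1/0$ as $\infty$.*

*(a) If $G$ is a tree or a cycle, then $L_G(s,\epsilon)=\Theta(s)$.*

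*(b) If $G$ is any other graph with exactly one cycle, then $L_G(s,\epsilon)=\Theta(s\min\{s,1/\epsilon\})$.*

*(c) If $|\mathcal F|>|\mathcal V|$, then $L_G(s,\epsilon)=\Theta(s/\epsilon)$ for $\epsilon\ge2^{-s/(2|\mathcal V|)}$, and $L_G(s,\epsilon)=2^{\Theta(s)}$ for smaller $\epsilon$.*

*(d) If $G$ is $\Delta$-regular with $\Delta\ge3$, then $L_G(s,0)=\Theta((\Delta-1)^s)$.*

The next theorem shows that the factor $|\mathcal F|$ in Theorem 1 and the product in Theorem 2 are necessary. It also gives the barrier stated in the introduction.

**Theorem 4** (Sharpness).

*(a) If $G$ is cubic and not bipartite, then $L_G(s,\epsilon)\ge|\mathcal F|s/(600\epsilon)$ for all sufficiently small $\epsilon>0$ and all $s\ge s_0(G,\epsilon)$.*

*(b) Let all degrees of $G$ lie in $[3,\Delta]$, and let $B\ge\Delta^3$. Exact solution of the instances that have $v(S)=v^*$ for some $S$ with $\Pi(S)\le B$ requires $B/(5\Delta^3)$ activations.*

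*(c) Fix $G$ with $|\mathcal F|>|\mathcal V|$. On $O(\log k)$-sparse instances with $k$ labels per variable, accuracy $1/k$ requires $\Omega(k)$ activations.*

*All lower bounds in Theorems 3 and 4 hold even for instances whose relaxation has an integral optimum. For sufficiently large $s$, $B$ or $k$, they also hold for bits read, up to a constant factor.*

## 6 Conclusions and Future Work

Sparse optimal messages can always be found at a cost independent of the domain size. For exact solution, that cost is polynomial in the sparsity precisely when the graph has at most one cycle. On every other graph the optimal rate is $s/t$ for exponentially many activations $t$.

Three questions remain. On irregular graphs we have not determined the base of the exponential in terms of $s$ alone. For bits read, our upper and lower bounds agree only up to a polynomial and the word size, because a summary has quadratically many entries. Finally, our lower bounds concern messages, which certify optimality, and do not address finding an assignment without a certificate.

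## 7 Proof Roadmap

The first lemma shows that a point whose value exceeds $v(S)$ must have residual on $S$.

**Lemma 1** (Repair). *For all $z\in\mathcal M$ and $S\subseteq\mathcal X$, we have $\langle\theta,z\rangle\le v(S)+\sum_{a\in S}r_z(a)$.*

Call a forest *immersed* in $G$ if each node lies over a variable, each edge lies over a factor, and no two edges at a node lie over the same factor. Its paths project to non-backtracking walks of $G$. Equivalently, its components are subtrees of the universal cover.

**Lemma 2** (Unfolding). *Let $z$ be a vertex of $P(A)$ and let $U=\{a:r_z(a)>0\}$. There is an immersed forest with at most $n$ components, each node carrying a label of its variable, with the following properties. No active label appears twice, nodes with inactive labels have degree at most 1, and every label of $U$ appears.*

**Lemma 3** (Violated labels). *In the setting of Lemma 2,*

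$$|U|\le2n+\sum_{a\in A}\max\{d(a)-2,0\}. \tag{4}$$

*If $G$ is a tree, then $|U|\le n^2$. If $G$ has exactly one cycle and $\mathcal X^\circ$ is the set of labels of the variables on it, then $|U\cap\mathcal X^\circ|\le2n$ and $|U|\le n(|A\cap\mathcal X^\circ|+3n)$.*

Below, $\Lambda$ is the total time spent in Step 3, and $q(S)=\sum_{a\in S}q(a)$.

**Proof of Theorem 1.** Let $g=v(A)-v(S)$ after $t$ activations, and assume $g>0$. Every earlier vertex $z$ had value at least $v(A)$, so $\sum_{a\in S}r_z(a)\ge g$ by Lemma 1. Hence $g\Lambda\le q(S)\le|S|$. By (1), $t\le q(\mathcal X)\le4|\mathcal F|\Lambda$. Together these give the claim. □

**Proof of Theorem 2.** Consider the run until $v(A)\le v(S)$ first holds. In every earlier iteration $U$ meets $S$, by Lemma 1. So $q(S)$ grows at speed at least 1, and

$$\Lambda\le\sum_{a\in S}\tau(a). \tag{5}$$

For (a) and (b), use the potential

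$$\Phi=2n+\sum_{a\in\mathcal X}\big(e^{q(a)}-1\big).$$

An active label contributes $e^{\tau(a)}-1\ge\max\{d(a)-2,0\}$. Since $U\cap A=\emptyset$, inequality (4) gives

$$\frac{d\Phi}{d\Lambda}=|U|+\sum_{a\in U}\big(e^{q(a)}-1\big)\le\Phi$$

during Step 3. By (5), $\Phi\le2n\prod_{a\in S}e^{\tau(a)}$. In case (a) this equals $2n\Pi(S)$, and each active label contributes at least 1 to $\Phi$. In case (b) it is at most $2n(1+1/s)^s\,\Pi(S)$, and each active label contributes at least $1/s$.

For (c), we have $\Lambda\le s$ and $|A|\le q(\mathcal X)\le s\max|U|$. Lemma 3 then settles trees and cycles. With exactly one cycle, $|A\cap\mathcal X^\circ|\le q(\mathcal X^\circ)\le2ns$ throughout, so $|U|\le n(2ns+3n)\le5n^2s$. □

**Hard instances.** Conversely, every immersed tree yields a family of hard instances. Let $T$ be an immersed tree with root $o$ and $m\ge1$ leaves, where the root is not counted as a leaf. Let $N$ be the largest number of its nodes over one variable. Add nodes until there are exactly $N$ over each variable. The edges of $T$ over any factor form a matching, which we extend to a perfect matching. Call the resulting graph $H$.

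Fix an integer $c\ge2$. The labels of a variable are:

- at least $mc$ *null* labels, which come first in the tie-breaking order;
- $c$ *copies* $(\ell,1),\dots,(\ell,c)$ of each leaf $\ell$ of $T$ over the variable;
- one label for each other node of $H$ over the variable.

The instance depends on bits $\alpha_{\ell j}$ and $\beta_{\ell j}$. The copy $(\ell,j)$ is *wired* if $\alpha_{\ell j}=1$. It is *live* if $\beta_{\ell j}=1$, and *dead* otherwise.

The unary score is $1/2$ for $o$, $-1/2$ for dead copies, and 0 for all other labels. The pairwise score is 0 if both labels are null, or if they belong to adjacent nodes of $H$ and neither is an unwired copy. All other pairwise scores are $-1$.

A leaf $\ell$ is *blocked* if none of its copies is both wired and live. Let $S_\ell$ consist of the copies of $\ell$ and the labels of its proper ancestors in $T$.

**Lemma 4.**

*(a) If $\ell$ is blocked, then $v(S_\ell)=v^*=0$, and any all-null assignment is optimal.*

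*(b) If no leaf is blocked, then $v^*\ge1/(2N)$.*

*(c) Suppose that all copies are wired, that $|A|<mc$, and that every leaf has a copy which is live or inactive. Then $v(A)\ge1/(2N)$.*

**Lemma 5.** *Let $\epsilon\le1/(4N)$. Finding $\epsilon$-optimal messages on the instances with a blocked leaf requires at least $mc/10$ activations. It also requires reading $\Omega(mc)-O(\log(nN))$ bits, with absolute constants.*

**Proof of Theorems 3 and 4.** The upper bounds follow from Theorems 1 and 2, applied to a set $S$ with $v(S)=v^*$. For the lower bounds we choose $T$ and $c$ and apply Lemmas 4(a) and 5. Every tree below has $N=O(|\mathcal V|m)$, so the logarithm in Lemma 5 is negligible once $mc$ is large.

*Theorem 3(a).* Let $T$ be a single edge and let $c=s-1$.

*Theorem 3(b).* Let the cycle have length $g$, and choose a variable $i$ on it with a neighbor $j$ off it. Take a path that starts at a root over $i$ and winds $p-1$ times around the cycle. Attach a leaf over $j$ to each of its $p$ nodes over $i$. Then $m=N=p$ and $|S_\ell|\le pg+c$. Choose $c=\lceil s/2\rceil$ and $p=\lfloor\min\{s/(2g),1/(4\epsilon)\}\rfloor$.

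*Theorem 3(c).* Repeatedly delete variables of degree 1. The remaining graph is connected, has minimum degree at least 2, and is not a cycle. Let $T_h$ be the tree of its non-backtracking walks of length at most $h$ from a fixed variable. Let $W_h$ count the walks of length exactly $h$. Then $m=W_h$ and $|S_\ell|=h+c$.

Any $|\mathcal V|$ consecutive variables of such a walk include one of degree at least 3 in the remaining graph. Otherwise a variable would repeat, and the resulting cycle of degree-2 variables would be the whole remaining graph. Hence

$$W_h\le W_{h+1}\le|\mathcal V|W_h,\qquad W_{h+|\mathcal V|}\ge2W_h,\qquad N\le\sum_{j\le h}W_j\le2|\mathcal V|W_h. \tag{6}$$

Take $c=\lceil s/2\rceil$ and the largest $h\le s/2$ with $8|\mathcal V|W_h\,\epsilon\le1$. Either $h=\lfloor s/2\rfloor$ or $W_h>1/(8|\mathcal V|^2\epsilon)$. By (6), the resulting bound is $\Omega\big(s\min\{2^{s/(2|\mathcal V|)},1/\epsilon\}\big)$.

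*Theorem 4(a).* Use $T_h$ again, now with $W_h=3\cdot2^{h-1}$. On a connected non-bipartite regular graph of degree at least 3, the non-backtracking random walk converges to the uniform distribution [18]. So $N=(2+o(1))W_h/|\mathcal V|$ as $h\to\infty$. For small $\epsilon$, the largest $h$ with $N\le1/(4\epsilon)$ therefore has $W_h\ge|\mathcal V|/(20\epsilon)$. For $s\ge2h$ and $c=\lceil s/2\rceil$, we get $mc/10\ge|\mathcal V|s/(400\epsilon)=|\mathcal F|s/(600\epsilon)$.

*Theorems 4(b) and 3(d).* For a walk $w$, let $\pi(w)$ be the product of $\deg(i)-1$ over its variables, counted with multiplicity. Grow the tree of non-backtracking walks from a fixed variable, giving $w$ all its children exactly when $\pi(w)\le B/\Delta^2$. The tree is finite, and each leaf has $B/\Delta^2<\pi(w)\le B/\Delta$. With $c=2$ we get $\Pi(S_\ell)\le B$.

The non-backtracking random walk reaches a given leaf $w$ with probability at most $\Delta/\pi(w)\le\Delta^3/B$. These probabilities sum to 1, so $m\ge B/\Delta^3$. Every internal node has at least two children, so $N\le2m$. This proves Theorem 4(b). On a regular graph, the choice $B=(\Delta-1)^s$ gives $|S_\ell|\le s$, which proves Theorem 3(d).

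*Theorem 4(c).* Use $T_h$ with $c=2$ and the largest $h$ such that $8|\mathcal V|W_h\le k$. By (6), $m=\Omega(k)$, $|S_\ell|=O(\log k)$ and $1/k\le1/(4N)$. Each variable needs at most $2m+2N\le k$ labels, and we add null labels to reach exactly $k$. □

## 8 Proof of Lemmas

**Proof of Lemma 1.** Fix $f$ and $i\in f$. Put $p=M_{if}y_f$ and $\delta=\sum_{a\in S\cap\mathcal X_i}|p(a)-x_i(a)|$.

Choose a distribution $p'$ that agrees with $x_i$ on $S\cap\mathcal X_i$ and that, on $\mathcal X_i\setminus S$, is either everywhere at least $p$ or everywhere at most $p$. The total change outside $S$ equals the absolute net change on $S$, so $\|p-p'\|_1\le2\delta$. Thus $p$ can be turned into $p'$ by moving mass at most $\delta$.

Carry out this move in $y_f$, changing only the $i$-coordinate of the mass moved. The other marginal of $y_f$ is preserved, and the objective drops by at most $\delta$. Doing this for every pair $(i,f)$ produces a point of $P(S)$, with total loss at most $\sum_{a\in S}r_z(a)$. □

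**Proof of Lemma 2.** We build a graph $\Gamma$ with positive weights $w$ on its nodes and edges. Every label $a$ with $x_i(a)>0$ gets a node of weight $x_i(a)$. Every entry $y_f(a,b)>0$ gives an *$f$-edge* of that weight. If $a$ is active, this edge ends at the node of $a$, which exists because $r_z(a)=0$. If $a$ is inactive, the edge ends at a new node of its own, with label $a$ and weight $y_f(a,b)$. The end at $b$ is treated in the same way.

By construction, active labels appear at most once, nodes with inactive labels have degree at most 1, and all labels of $U$ appear. It remains to find an immersed spanning forest of $\Gamma$ with at most $n$ components.

A *block* is a connected component of the graph formed by the $f$-edges, for a single factor $f=ij$. A block $K$ is bipartite, with sides $K_i$ and $K_j$. The weight of each of its nodes equals the total weight of the edges of $K$ at that node. Writing $\mathbf 1_u$ for the unit vector of a node $u$, we therefore have

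$$g_K:=\sum_{u\in K_i}w(u)\mathbf 1_u-\sum_{u'\in K_j}w(u')\mathbf 1_{u'}=\sum_{uu'\in E(K)}w(uu')\,(\mathbf 1_u-\mathbf 1_{u'}). \tag{7}$$

*Step 1: the space $Z=\{\phi:\langle g_K,\phi\rangle=0\text{ for all blocks }K\}$ has dimension at most $n$.*

Let $\phi\in Z$. In each block, the numbers $w(u)\phi(u)$ have equal sums on the two sides. So a fixed spanning tree of the block carries unique signed edge values whose sum at each node $u$ is $w(u)\phi(u)$.

Define a direction $z_\phi$ as follows. Its $y$-coordinates are these edge values. Its coordinate at a positive $x_i(a)$ is $w(u)\phi(u)$, where $u$ is the node created for that coordinate. All other coordinates are zero.

The map $\phi\mapsto z_\phi$ is linear. It is injective, because each $w(u)\phi(u)$ equals a coordinate of $z_\phi$. The direction $z_\phi$ vanishes outside the support of $z$ and satisfies the consistency equations of all active labels.

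If $\dim Z>n$, then some nonzero $z_\phi$ also has sum zero in each of the $n$ simplices. Then $z\pm\eta z_\phi\in P(A)$ for small $\eta>0$, which is impossible for a vertex.

*Step 2: choosing the forest.*

Let $\Gamma$ have $\nu$ nodes. By Step 1 there are $R\ge\nu-n$ linearly independent vectors $g_K$. Take a nonzero $R\times R$ minor of these vectors and expand it by multilinearity, using the right side of (7). Some term is nonzero. This term selects one edge $uu'$ from each of $R$ distinct blocks, such that the vectors $\mathbf 1_u-\mathbf 1_{u'}$ are linearly independent.

The selected edges therefore form a forest on the $\nu$ nodes, with $\nu-R\le n$ components. All $f$-edges at a node lie in one block, so at most one of them is selected. Hence the forest is immersed. □

**Proof of Lemma 3.** Take the forest of Lemma 2. In a component with at least two nodes, the sum of $\deg(u)-2$ over the nodes is $-2$, and inactive nodes have degree 1. So the number of inactive nodes is $2+\sum_{u\text{ active}}(\deg(u)-2)$. A one-node component has at most one inactive node. An active node with label $a$ has degree at most $d(a)$, and no active label repeats. Summing over the components gives (4).

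If $G$ is a tree, a non-backtracking walk never repeats a variable. So each component has at most $|\mathcal V|\le n$ nodes, and $|U|\le n^2$.

Suppose $G$ has exactly one cycle. A non-backtracking walk with both ends on the cycle stays on the cycle. So within a component, the nodes over the cycle form a path, if there are any. Only the two ends of this path can be inactive. This gives $|U\cap\mathcal X^\circ|\le2n$, and shows that at most $|A\cap\mathcal X^\circ|+2n$ edges of the forest lie over the cycle.

Deleting those edges leaves at most $|A\cap\mathcal X^\circ|+3n$ pieces. Each piece is immersed in an acyclic subgraph of $G$, so it has at most $n$ nodes. □

**Proof of Lemma 4.** (a) Consider each edge of the path from $o$ to $\ell$, and let $f$ be the factor below it. Set the message of the parent on $f$ to $-1/2$ and that of the child on $f$ to $+1/2$. When the child is $\ell$, give $+1/2$ to all its wired copies. Consecutive edges lie over different factors, so these assignments do not conflict. Set all other messages to zero.

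We check that every bracket in (2) is at most 0. The unary bracket is $1/2-1/2=0$ at the root, and the two messages cancel at each interior node of the path. The wired copies of $\ell$ are dead, so their bracket is $-1/2+1/2=0$. All other labels have nonpositive scores and no messages.

A pair of score $-1$ has bracket at most $-1+1/2+1/2=0$. Now suppose a pair of score 0 has a nonzero message on $f$. Every node of $H$ has exactly one edge over $f$, so the pair belongs to an edge of the path, and its two messages cancel.

Hence $v(S_\ell)\le D(\mu)\le0$. An all-null assignment has value 0, so $v^*=v(S_\ell)=0$.

(b) Represent each leaf by a wired live copy, and every other node of $H$ by its label. Put mass $1/N$ on each representative and on the pair given by each edge of $H$. This is a point of $P(\mathcal X)$, and only the root contributes to its value, which is $1/(2N)$.

(c) Use the same point, representing each leaf by a live or inactive copy. Whenever a representative is dead, move its $x$-mass to an inactive null label of the same variable. Such a label exists because $|A|<mc$. Only inactive labels acquire a residual, so the point lies in $P(A)$, and its value is $1/(2N)$. □

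**Proof of Lemma 5.** *Activations.* Consider an algorithm with budget $Q<mc$. Draw a *reference instance* in which all copies are wired and each leaf has exactly one live copy, chosen uniformly and independently. The actual input is obtained by choosing a uniform leaf $\ell^*$ and making its live copy dead. This blocks $\ell^*$.

On the input, success implies $v(A)\le\epsilon<1/(2N)$, by (3) and Lemma 4(a). By Lemma 4(c), a successful run must therefore activate every copy of $\ell^*$, including the altered one.

While $|A|<mc$, the best inactive label of each variable is either $o$ or a null label. So the summary depends on $\beta$ only through the active copies. With the same coins, the runs on the input and on the reference instance agree until the altered copy is activated. Cut the reference run off after $Q$ activations. It is independent of $\ell^*$, so the success probability is at most the expected fraction of leaves whose live copy the reference run activates.

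Fix a leaf, the coins, and the live copies of all other leaves. As long as the run finds only dead copies of this leaf, it tries them in a fixed order. The live copy is therefore among the first $\lfloor c/4\rfloor$ tried with probability at most $1/4$. Also, at most $4Q/c$ leaves have more than $c/4$ copies activated. Hence

$$\frac23\le\frac14+\frac{4Q}{mc},$$

which gives $Q\ge mc/10$.

*Bits read.* We use the case of depth at most two of the lower bound for AND-OR trees in [17], which extends [16]. It states that if Alice holds $\alpha$ and Bob holds $\beta$, with $m\ge1$ and $c\ge2$, then any randomized protocol that computes

$$\bigwedge_{\ell=1}^m\ \bigvee_{j=1}^c\ (\alpha_{\ell j}\wedge\beta_{\ell j})$$

with error at most $1/3$ exchanges $\Omega(mc)$ bits. This function equals 0 exactly when some leaf is blocked.

The pairwise tables depend only on $\alpha$ and the unary tables only on $\beta$. So each pre-built string is known to one of the players. With shared coins, they simulate an algorithm that reads $Q$ bits by exchanging $Q$ bits. If it tries to read more, they answer 1.

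Otherwise both players know its output $\mu$. Bob sends the unary sum in (2), to within $1/(10N)$. This takes $O(\log(nN))$ bits, because the sum is within $|\mathcal V|/2$ of its value for zero scores, which Alice knows. Alice adds the pairwise sum, and answers 0 exactly when her estimate of $D(\mu)$ is below $3/(8N)$.

If no leaf is blocked, then $D(\mu)\ge1/(2N)$ for every $\mu$ by Lemma 4(b), and the answer is correct. If a leaf is blocked, then $D(\mu)\le1/(4N)$ with probability at least $2/3$, and in that event the answer is again correct. Thus $Q+O(\log(nN))=\Omega(mc)$. □
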